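# Blame the ELBO After All: Stochastic Gradients Collapse the Linear VAE

Claude

*Autonomous unpublished manuscript*

## Abstract

The ELBO of a linear VAE has no local maxima beyond those of probabilistic PCA (pPCA), and its collapsed stationary points are saddles once the observation noise is learned. We show that this guarantee does not carry over to training. We study constant-step SGD with the reparameterization trick, at any fixed batch size, in a limit where the data scale is large. The encoder keeps fluctuating, and the learned noise absorbs the resulting error and rises above informative eigenvalues of the data. We compute the resulting attractor and give an exact criterion for which principal components it loses. Large batches do not remove the effect: they lead to a covariance estimator with a capped condition number. On an explicit dataset, for every batch size and almost every stable initialization, SGD on the ELBO collapses all latent coordinates but one. SGD on the log marginal likelihood, with the same settings, recovers all of them.

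## 1 Introduction

Variational autoencoders (VAEs) fit a latent variable model by stochastic gradient ascent on the Evidence Lower Bound (ELBO) [1, 2]. A trained VAE often leaves some latent coordinates at their prior, which is called *posterior collapse*. How much of this is due to using the ELBO in place of the likelihood?

Lucas, Tucker, Grosse and Norouzi [3] studied this question for the linear VAE, whose generative model is pPCA [4]. They showed that the ELBO adds no local maxima to the log marginal likelihood. Collapsed maxima exist when the observation noise is fixed too high, and they become saddles when it is learned. They concluded that collapse in the linear setting should be attributed entirely to the probabilistic model. They also observed that stochastic gradients reach a worse ELBO than analytic ones, which they put down to gradient variance.

We show that the error of a stochastically trained encoder can change the rank of the learned model. The ELBO cannot distinguish this error from noise in the data, so it raises the observation noise. Every principal component below the raised noise level is then switched off. The likelihood has no encoder and is unaffected. Our contributions are:

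- We derive and prove the limiting dynamics of SGD on the linear VAE with learned noise, for every fixed batch size (Theorem 1).
- We identify the attractor that replaces the pPCA solution (Theorem 2). This gives an exact collapse criterion, and a sharp condition under which no batch size helps (Corollary 1).
- We construct data on which the ELBO keeps one of $k$ latent coordinates and the likelihood keeps all $k$, from almost every stable initialization (Theorem 3). The loss in log-likelihood can be arbitrarily large.

## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm.

**Probabilistic PCA.** The data are a finite centered set in $\mathbb R^n$. Their covariance $S$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$ and unit eigenvectors $u_i$. The model is $z\sim\mathcal N(0,I_k)$ and $x\mid z\sim\mathcal N(Wz,\sigma^2I)$, with $2\le k<n$. Put

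$$\theta=(W,\sigma),\qquad C=WW^\top+\sigma^2I,\qquad P=I+W^\top W/\sigma^2 .$$

Here $P$ is the posterior precision, and $\|P\|$ is the condition number of $C$. Up to a constant, the negative log marginal likelihood is

$$\ell(\theta)=\tfrac12\operatorname{tr}(C^{-1}S)+n\log\sigma+\tfrac12\log\det P .$$

Its minimizers have rank-$k$ decoders. At a minimizer the top $k$ eigenvalues of $C$ are $\lambda_1,\dots,\lambda_k$, and $\sigma^2$ is the mean of the other $\lambda_i$ [4].

**Linear VAEs.** The encoder is $q(z\mid x)=\mathcal N(Vx,D)$, where $D=LL^\top$ and $L_{jj}>0$. In the *diagonal* family of [3], $L$ is diagonal. We also treat the *full* family, where $L$ is lower triangular and the bound can be tight for every decoder.

Each step draws $B\ge1$ independent data points $x_b$ and independent $\xi_b\sim\mathcal N(0,I_k)$. The usual estimate of the negative ELBO is

$$\hat F=\frac1B\sum_b\Big[\frac{|x_b-W(Vx_b+L\xi_b)|^2}{2\sigma^2}+\frac{|Vx_b|^2}{2}\Big]+\frac{|L|^2-k}{2}-\log\det L+n\log\sigma .$$

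Let $V^*=P^{-1}W^\top/\sigma^2$, and call $E=V-V^*$ the encoder error. Completing the square gives

$$F:=\mathbb E\hat F=\psi(\theta,L)+\tfrac12\langle P,ESE^\top\rangle,\qquad \psi=\ell+\tfrac12\big[\operatorname{tr}(PD)-\log\det(PD)-k\big].\tag{1}$$

The minimizer $L^*(\theta)$ of $\psi$ has $D=\operatorname{diag}(1/P_{jj})$ in the diagonal family and $D=P^{-1}$ in the full family.

**Training.** We run plain SGD on $(W,\sigma,V,L)$ with one constant step size $\eta$ for all parameters. The data are multiplied by a scale $a$. We take $\eta=h/a^2$, so that $\eta$ times the top eigenvalue of the data stays fixed, and let $a\to\infty$.

Write the raw parameters as $(aW,a\sigma,V/a,L)$. In these normalized units, which we use throughout, SGD is exactly

$$V\leftarrow V-h\nabla_V\hat F,\qquad L\leftarrow L-\beta\nabla_L\hat F,\qquad\theta\leftarrow\theta-\alpha\nabla_\theta\hat F,\tag{2}$$

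where $\beta=h/a^2$ and $\alpha=h/a^4$. Thus a large data scale makes the encoder fast relative to the decoder. The normalized initialization does not depend on $a$. SGD on the marginal likelihood with the same $\eta$ also moves $\theta$ with step $\alpha$.

**Posterior collapse.** We measure coordinate $j$ by

$$\mathrm{KL}_j=\mathbb E_x\,\mathrm{KL}\big(q(z_j\mid x)\,\|\,p(z_j)\big)=\tfrac12\big[(VSV^\top)_{jj}+D_{jj}-1-\log D_{jj}\big].$$

By Markov's inequality, $\mathrm{KL}_j\le\epsilon\delta$ implies $(\epsilon,\delta)$-collapse in the sense of [3].

## 3 Related Work

Wang and Ziyin [5], Dang et al. [6] and Li [7] extend the landscape analysis of [3]. They locate collapse through the optima or the Hessian of the objective. The collapsed state in our example is not a stationary point of the ELBO.

Dai, Wang and Wipf [8] argue that a large reconstruction error forces a large learned noise, which in turn causes collapse. This idea is one half of our mechanism. Their error comes from bad local minima of nonlinear networks, and the affine model with learned noise is their benign case. He et al. [9] attribute collapse to an encoder that lags behind the decoder, whereas our encoder is much faster than the decoder.

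Ichikawa and Hukushima [10] derive high-dimensional SGD dynamics for a linear VAE and find a collapse threshold in the KL weight. Surendran et al. [11] prove convergence rates for VAE training. Both fix the decoder variance of the linear model, which removes the feedback studied here.

It is known that fast fluctuations push slow parameters toward low curvature. Blanc et al. [12] and Damian, Ma and Lee [13] show this for label noise, and the logarithmic regularizer of [13] is a relative of our penalty (8). Central flows [14] describe the deterministic analogue as a constraint on sharpness; see [15, 16] for slow–fast derivations. Pashakhanloo and Zavatone-Veth [17] study the drift of scales in linear autoencoders. Chen et al. [18] show that SGD can be attracted to invariant sets, where the transverse noise vanishes. A zero decoder column is not such a set, because it still receives reparameterization noise.

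We use the operator description of least mean squares from Défossez and Bach [19], and the Poisson-equation method of stochastic approximation [20]. Our large-batch limit is a rank-constrained form of the estimator of Won et al. [21]. To our knowledge, no earlier work proves that the linear VAE with learned noise and the unmodified ELBO can be driven to collapse when the likelihood is not.

## 4 Analysis of SGD on the linear VAE

We first compute the steady-state error of the encoder. We then derive the flow that this error induces on the decoder, find its attractor, and give the example.

### 4.1 The encoder revisited

Let $\Omega=\frac1B\sum_bx_bx_b^\top$ and $\Xi=\frac1B\sum_b\xi_bx_b^\top$. With $(\theta,L)$ frozen, the update of $V$ is

$$E\leftarrow E-hPE\Omega-h(P-I)L\,\Xi .\tag{3}$$

On symmetric matrices define $\mathcal SX=SX+XS$ and $\mathcal TX=\mathbb E[\Omega X\Omega]$. These operators are self-adjoint, with $\mathcal S\succ0$ and $\mathcal T\succeq0$. Set

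$$K=\sup\{p:\mathcal S-hp\mathcal T\succ0\},\qquad \mu(p)=\frac hB\big\langle S,(\mathcal S-hp\mathcal T)^{-1}S\big\rangle\quad(0<p<K).$$

We assume $K>1$ and define the *stable cone*

$$\mathcal K=\{\theta:\sigma>0,\ P\prec KI\}=\{\theta:\|W\|<\sqrt{K-1}\,\sigma\}.$$

Starting in $\mathcal K$ means that the step size is mean-square stable for the initial encoder problem.

**Lemma 1.**

*(i) We have $K\le K_\infty:=2/(h\lambda_1)$. The function $\mu$ is analytic, nondecreasing, at least $h\operatorname{tr}S/(2B)$, and tends to infinity at $K$.*

*(ii) Let $\theta\in\mathcal K$. Without its last term, (3) tends to zero geometrically in mean square. With that term, the mean of $E$ tends to zero, and its second moments converge to limits analytic in $(\theta,L)$. In an orthonormal eigenbasis of $P$, with eigenvalues $p_j$, the limit $Z\succeq0$ of $\mathbb E[ESE^\top]$ is*

$$Z_{jl}=(p_j-1)(p_l-1)\,\kappa(p_j,p_l)\,D_{jl},\tag{4}$$

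*where $\kappa$ is symmetric and positive, and $\kappa(p,p)=\mu(p)/p$.*

*Proof.* In this basis, row $j$ of $E$ is multiplied by $I-hp_j\Omega$. Define the self-adjoint operator

$$\mathcal A_{p,p'}X=\mathbb E[(I-hp\Omega)X(I-hp'\Omega)].$$

On symmetric matrices $\mathcal A_{p,p}=I-hp(\mathcal S-hp\mathcal T)$, whose eigenvalues are below 1 for $0<p<K$. This operator preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue with an eigenvector in that cone. The radius is therefore below 1, so each row decays in mean square. By Cauchy–Schwarz, $\mathcal A_{p,p'}$ has spectral radius below 1 on all matrices when $p,p'<K$.

The last term of (3) has mean zero given the $x_b$. The cross-covariance of its rows $j$ and $l$ is $h^2B^{-1}(p_j-1)(p_l-1)D_{jl}S$. Summing the geometric series gives (4), with

$$\kappa(p,p')=h^2B^{-1}\langle S,(I-\mathcal A_{p,p'})^{-1}S\rangle>0.$$

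In the original basis, the limiting moments solve an invertible linear system with analytic coefficients. This proves (ii).

For (i), test $\mathcal S-hp\mathcal T$ on $u_1u_1^\top$. Since $\mathbb E(u_1^\top\Omega u_1)^2\ge\lambda_1^2$, we get $K\le K_\infty$. The function $\mu$ is rational. Its monotonicity and lower bound follow from $\mathcal T\succeq0$ and $\mathcal S^{-1}S=I/2$.

At $p=K$ the operator $\mathcal A_{p,p}$ has eigenvalue 1, and by continuity its spectral radius is 1. So $\mathcal S-hK\mathcal T$ annihilates some nonzero $X\succeq0$. As $\langle S,X\rangle>0$, Cauchy–Schwarz gives

$$\mu(p)\ge\frac hB\,\frac{\langle S,X\rangle^2}{\langle X,(\mathcal S-hp\mathcal T)X\rangle}\longrightarrow\infty\quad\text{as }p\uparrow K.\qquad\square$$

### 4.2 The flow followed by SGD

For a fixed symmetric matrix $Y$, let

$$J(Y)=\tfrac12\nabla_\theta\langle P,Y\rangle=\big(WY/\sigma^2,\ -\langle P-I,Y\rangle/\sigma\big).$$

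Average $\nabla_\theta F$ using the moments of Lemma 1, and set $L=L^*(\theta)$. The term linear in $E$ drops out, and (1) gives

$$\dot\theta=-\nabla\ell-J(D-P^{-1}+Z).\tag{5}$$

In components,

$$\dot W=C^{-1}SC^{-1}W-\frac{W(D+Z)}{\sigma^2},\qquad\dot\sigma=\sigma\operatorname{tr}(C^{-2}S)-\frac n\sigma+\frac{\langle P-I,D+Z\rangle}{\sigma}.\tag{6}$$

Write $w_i=W^\top u_i$. Using $C^{-1}W=V^{*\top}$ and $\sigma^2C^{-1}=I-WV^*$, we obtain

$$\tfrac12\tfrac{d}{dt}|\theta|^2=\operatorname{tr}(C^{-1}S)-n,\qquad\sigma^2\dot w_i=\Big[\frac{\lambda_i}{\sigma^2}P^{-1}-V^*SV^{*\top}-D-Z\Big]w_i.\tag{7}$$

**Lemma 2.** *In either family, every solution of (5) that starts in $\mathcal K$ stays in a compact subset of $\mathcal K$ for all $t\ge0$. It satisfies $\liminf\sigma^2\ge\operatorname{tr}S/(nK^2)$. If $nK^3\lambda_i<\operatorname{tr}S$, then $w_i\to0$ exponentially.*

*Proof.* In $\mathcal K$ we have $C\preceq K\sigma^2I$, $I/K\preceq D\preceq I$ and $|\theta|^2\le kK\sigma^2$. By (7), $|\theta|$ decreases whenever $\sigma^2>\operatorname{tr}S/n$, so $\theta$ is bounded. By (6),

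$$\dot\sigma\ge\operatorname{tr}S/(K^2\sigma^3)-n/\sigma,$$

so $\sigma$ is bounded away from zero.

Let $p=\|P\|$, with top unit eigenvector $e$. At almost every time $\dot p=e^\top\dot Pe$. The terms of $\dot P$ that do not involve $Z$ are bounded. By (4), those that do contribute at most

$$-2(p-1)\,e^\top Ze/\sigma^2\le-2(p-1)^3\mu(p)/(K^2\sigma^2).$$

This tends to $-\infty$ as $p\uparrow K$. Hence $p$ stays away from $K$, and the solution is global.

The inequality for $\dot\sigma$ now gives the lower limit. Finally, (7) gives $\frac d{dt}|w_i|^2\le2\sigma^{-2}(\lambda_i/\sigma^2-1/K)|w_i|^2$, which proves the last claim. $\square$

Call $g(\theta,L,V)$ an *observable* if it is a polynomial of degree at most two in $V$, with coefficients smooth in $(\theta,L)$. Examples are $F$, $\mathrm{KL}_j$ and the entries of $\nabla_\theta F$. Let $\bar g(\theta,L)$ be its mean under the limiting moments of Lemma 1.

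**Theorem 1.** *Fix either family, $B\ge1$, $T>0$, and an initialization with $\theta_0\in\mathcal K$. Let $\theta(\cdot)$ solve (5) from $\theta_0$. As $a\to\infty$, the iterates of (2) satisfy*

$$\theta_t-\theta(\alpha t)\to0,\qquad\alpha\sum_{s<t}g(\theta_s,L_s,V_s)-\int_0^{\alpha t}\bar g\big(\theta(s),L^*(\theta(s))\big)\,ds\to0$$

*for every observable $g$, uniformly over $t\le T/\alpha$, in probability. The iterates of SGD on the marginal likelihood converge in the same sense to the solution of $\dot\theta=-\nabla\ell$.*

The proof is in Appendix A. It requires some care because minibatch noise is multiplicative, so only slightly more than two moments of $V$ are under control.

### 4.3 SGD recovers a shrunken pPCA

For $1\le p<K$ define

$$\varphi(p)=(1-1/p)^2\mu(p),\qquad\Psi(p)=p+p^2\varphi(p)=p+(p-1)^2\mu(p).$$

When $D=P^{-1}$, equation (4) reads $Z=\varphi(P)$. So in the full family, (5) is the gradient flow of a penalized likelihood:

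$$H(\theta)=\ell(\theta)+\tfrac12\sum_{j=1}^k\int_1^{p_j}\varphi(p)\,dp.\tag{8}$$

By Lemma 1, $\Psi$ is an increasing bijection from $[1,K)$ to $[1,\infty)$, and $\Psi(p)/p$ is also increasing. Let $\pi(x)=\Psi^{-1}(\max\{x,1\})$. Then $x/\pi(x)$ is increasing, so the function

$$G(\tau)=\sum_{i\le k}\frac{\lambda_i}{\tau\,\pi(\lambda_i/\tau)}+\sum_{i>k}\frac{\lambda_i}{\tau}$$

decreases continuously and strictly from $\infty$ to $0$. Let $\tau$ be the unique solution of $G(\tau)=n$.

Define $\theta^\star=(W^\star,\sqrt\tau)$, where column $i$ of $W^\star$ is $\sqrt{\tau(\pi(\lambda_i/\tau)-1)}\;u_i$. The number of nonzero columns is $r=\#\{i\le k:\lambda_i>\tau\}$. Formally setting $\mu=0$ and $K=\infty$ gives the pPCA solution.

**Theorem 2.**

*(a) In the full family, for almost every $\theta_0\in\mathcal K$, the flow (5) converges to $(W^\star R,\sqrt\tau)$ for some orthogonal $R$.*

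*(b) In the diagonal family, $\theta^\star$ is an equilibrium of (5). It is exponentially stable if $r=k$ or $\lambda_{r+1}\ne\tau$.*

*(c) For almost every $\theta_0$, the flow $\dot\theta=-\nabla\ell$ converges to a minimizer of $\ell$.*

The proof is in Appendix B. Part (a) shows that the effect does not come from the mean-field restriction.

Zero columns of $W^\star$ are collapsed coordinates. For $j>r$ we have $Pe_j=e_j$ at $\theta^\star$. Hence row $j$ of $V^*$ vanishes, $D_{jj}=1$, and $Z_{jj}=0$ by (4). Therefore $\overline{\mathrm{KL}}_j=0$.

**Corollary 1.** *Coordinate $j\le k$ is collapsed at $\theta^\star$ if and only if*

$$\sum_{i<j}\Big(\frac{\lambda_i}{\pi(\lambda_i/\lambda_j)}-\lambda_j\Big)\ \ge\ \sum_{i>j}(\lambda_j-\lambda_i).\tag{9}$$

*It is collapsed for every batch size with $K>1$ if and only if*

$$\sum_{i<j}\Big(\frac{h\lambda_1\lambda_i}{2}-\lambda_j\Big)_+\ \ge\ \sum_{i>j}(\lambda_j-\lambda_i).\tag{10}$$

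*As $B\to\infty$, $\tau$ tends to a limit $\tau_\infty$. The top $k$ eigenvalues of $C$ at $\theta^\star$ tend to $\lambda_1,\dots,\lambda_k$ clipped to the interval $[\tau_\infty,K_\infty\tau_\infty]$.*

*Proof.* Collapse means $\lambda_j\le\tau$, that is, $G(\lambda_j)\ge n$. This rearranges to (9). For $x\ge1$ we have $\pi(x)\le\min\{x,K_\infty\}$, so (10) implies (9).

As $B\to\infty$, $\mathcal TX\to SXS$. Thus $K\to K_\infty$, and $\mu\to0$ locally uniformly on $[1,K_\infty)$. It follows that $\pi(x)\to\min\{x,K_\infty\}$ locally uniformly on $[1,\infty)$. So if (10) fails, then (9) fails for large $B$. The limit of $G$ is continuous and strictly decreasing, which gives the last statement. $\square$

Collapse can occur even when the pPCA solution lies well inside the stable cone. Take $j=2$ and fix $h$, $B$, $\lambda_1$ and $\lambda_2$. Since $\mu\ge h\lambda_1/(2B)$, the left side of (9) is bounded away from zero. Hence (9) holds once $\lambda_2-\lambda_n$ is small enough.

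### 4.4 Collapse from almost every initialization

Our main example is a global statement about the diagonal model of [3].

**Theorem 3.** *Use the diagonal family, and suppose that $K>1$ and $nK^3\lambda_2<\operatorname{tr}S$. For almost every $\theta_0\in\mathcal K$ and all $V_0,L_0$, there is an index $j_0$ with the following property.*

*For each $\zeta>0$ there is a $T_0$ such that, for every $T>T_0$, the statements below hold over the steps $T_0/\alpha\le t\le T/\alpha$, with probability tending to one as $a\to\infty$.*

1. *Under SGD on the ELBO, $\theta_t$ stays within $\zeta$ of a signed column permutation of $\theta^\star$ whose only nonzero column is $j_0$. For every $j\ne j_0$, the average of $\mathrm{KL}_j$ over these steps is at most $\zeta$.*
2. *Under SGD on the marginal likelihood, with the same $\theta_0$, step size and batch size, $\theta_t$ stays within $\zeta$ of a rank-$k$ pPCA optimum.*

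*Proof (sketch).* By Lemma 2, the decoder approaches the form $u_1v^\top$. The entries of $v$ then compete, and the flow converges to an equilibrium whose surviving entries have equal size. Such an equilibrium is unstable unless only one entry survives. Appendix C gives the full proof. $\square$

**An explicit dataset.** Take the corners $(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_n})$ of a box with $\lambda_1\ge64n\lambda_2$. Let $h=1/(2\lambda_1)$, so that $\eta$ is half the inverse of the top eigenvalue of the raw data.

Here $\|\Omega\|\le\operatorname{tr}\Omega=\operatorname{tr}S\le2\lambda_1$. Hence $\langle X,\mathcal TX\rangle\le2\lambda_1\operatorname{tr}(XSX)=\lambda_1\langle X,\mathcal SX\rangle$, and so $2\le K\le4$. Theorem 3 therefore applies for **every** batch size and almost every initialization with $\|W_0\|<\sigma_0$.

Both $\theta^\star$ and the pPCA optimum satisfy $\operatorname{tr}(C^{-1}S)=n$. At $\theta^\star$ this gives $\tau\ge\lambda_1/(4n)$. At the optimum, $\det C\le\lambda_1\lambda_2^{n-1}$. Therefore

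$$\ell(\theta^\star)-\min\ell\ \ge\ \frac{n-1}{2}\log\frac{\lambda_1}{\lambda_2}-\frac n2\log(4n),$$

which is unbounded as $\lambda_1/\lambda_2$ grows.

## 5 Discussion

The landscape theorem of [3] cannot be strengthened to say that SGD on the ELBO collapses only when SGD on the likelihood does. Learning the observation noise removes the collapsed local maxima, but it also lets the encoder's error set the threshold below which components are discarded. By (10), larger batches help only up to a point. Beyond that point the encoder's step size must be reduced.

The results have limits. They concern plain SGD with the estimator and parameterization of Section 2, and do not cover Adam, which was used in the experiments of [3]. The scale $a$ tends to infinity before the horizon $T$ does. For the diagonal family we prove global attraction only under the spectral condition of Theorem 3. For other spectra we prove local attraction, and the global question remains open.

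## Appendix A: Averaging the encoder

We prove Theorem 1. Implied constants may depend on everything except $a$ and the step index. We use Burkholder's inequality: martingale differences $d_s$ satisfy, for $m>1$,

$$\mathbb E\max_t\Big|\sum_{s<t}d_s\Big|^m\le c_m\,\mathbb E\Big(\sum_s|d_s|^2\Big)^{m/2}.$$

### A.1 Localization

By Lemma 2, the orbit $\theta(\cdot)$ has closure in the interior of a compact convex set

$$\Theta=\{\sigma_-\le\sigma\le\sigma_+,\ \|W\|^2\le(K'-1)\sigma^2\},\qquad \sigma_->0,\quad 1<K'<K.$$

Choose $\rho>\max\{|L_0|,\sqrt k\}$. Then choose $b>0$ smaller than $1/(K\rho)$ and than every diagonal entry of $L_0$. Within the chosen family, let

$$\mathcal D=\{|L|\le\rho,\ \min_jL_{jj}\ge b\},\qquad\mathcal D'=\{|L|\le2\rho,\ \min_jL_{jj}\ge b/2\}.$$

For $\theta\in\Theta$ and $L\in\mathcal D$,

$$\langle L,\nabla_L\psi\rangle\ge|L|^2-k,\qquad(\nabla_L\psi)_{jj}\le K\rho-1/L_{jj}.$$

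So $-\nabla_L\psi$ points strictly inward at each constraint of $\mathcal D$, uniformly in $\theta$. The Hessian of $\psi$ in $L$ is at least $I$ and is bounded on $\mathcal D'$. In particular $L^*(\theta)\in\mathcal D$.

Let $AV=V-hPV\Omega$, and let $A_1,A_2,\dots$ be independent copies of this random map. By Lemma 1,

$$|V|_\theta^2=\sum_{m\ge0}\mathbb E|A_m\cdots A_1V|^2$$

is a positive definite quadratic form, smooth in $\theta\in\Theta$. It satisfies $\mathbb E|AV|_\theta^2=|V|_\theta^2-|V|^2$. The map $A$ is bounded because the dataset is finite. So for some $\gamma\in(1,2)$ close to 1 and some $c>0$,

$$\big(\mathbb E|AV|_\theta^{2\gamma}\big)^{1/(2\gamma)}\le(1-c)|V|_\theta\qquad(\theta\in\Theta).\tag{11}$$

Fix $\omega\in(1/\gamma,1)$ and write $y_t=(\theta_t,L_t)$. Let $t_*$ be the first $t$ at which one of the following occurs:

- $t>T/\alpha$;
- $y_t\notin\Theta\times\mathcal D'$;
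- $|V_t|^2>\alpha^{-\omega}$;
- a Gaussian sample used in the step from $t-1$ to $t$ has norm above $\log a$.

Let $\xi_t$ collect the Gaussian samples of step $t$. For $t<t_*$,

$$|\theta_{t+1}-\theta_t|=O\big(\alpha(1+|V_t|^2+|\xi_t|^2)\big),\qquad|L_{t+1}-L_t|=O\big(\beta(1+|V_t|)(1+|\xi_t|^2)\big).\tag{12}$$

Since $\beta^2=h\alpha$, both bounds are uniformly $o(1)$ when the samples have norm at most $\log a$.

### A.2 Moments of the encoder

For $t<t_*$, the matrix $V_{t+1}$ equals $V_t-hP_tV_t\Omega_t$ plus a term with bounded conditional moments of every order. For $t\ge1$, let $m_t$ be the $L^{2\gamma}$ norm of $|V_t|_{\theta_{t-1}}\mathbf 1\{t\le t_*\}$.

On $\{t<t_*\}$, (12) gives $|V_t|_{\theta_t}\le(1+o(1))|V_t|_{\theta_{t-1}}$. By (11) and Minkowski's inequality,

$$m_{t+1}\le(1-c)(1+o(1))\,m_t+O(1).$$

Therefore

$$\sup_t\mathbb E\big[|V_t|^{2\gamma};\ t\le t_*\big]=O(1).\tag{13}$$

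By a union bound, $|V_t|^2>\alpha^{-\omega}$ for some $t\le t_*$ with probability $O(\alpha^{\omega\gamma-1})=o(1)$. The probability that any of the $O(a^4)$ Gaussian samples exceeds $\log a$ in norm is also $o(1)$. So, with probability tending to one, neither of the last two stopping conditions occurs, and all increments of $y$ up to $t_*$ are $o(1)$.

By (12) and (13), the sums $\alpha\sum_{t\le t_*}(1+|V_t|^2)$ and $\sum_{t<t_*}|\theta_{t+1}-\theta_t|$ are bounded in probability.

### A.3 The encoder covariance tracks its optimum

The variables $\chi_t=(\nabla_L\hat F-\nabla_LF)\mathbf 1\{t<t_*\}$ are martingale differences. They are bounded in $L^{2\gamma}$ by (13).

Split time into $O(1/\beta)$ blocks of length $\lceil1/\beta\rceil$. By Burkholder's inequality, the largest partial sum of $\beta\chi_t$ within one block has $2\gamma$-th moment $O(\beta^\gamma)$. Since $\gamma>1$, the maximum over all blocks tends to zero in probability.

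Define $N_0=0$ and $N_{t+1}=(1-\beta)N_t+\beta\chi_t$. The weights in this recursion are monotone and shrink by a factor of at least $e$ per block. Summation by parts within each block therefore gives $\max_t|N_t|\to0$ in probability.

Set $\tilde L_t=L_t+N_t$. For $t<t_*$,

$$\tilde L_{t+1}=\tilde L_t-\beta\big[\nabla_L\psi(\theta_t,L_t)+N_t\big]=\tilde L_t-\beta\big[\nabla_L\psi(\theta_t,\tilde L_t)+o_P(1)\big],$$

with an error that is uniform in $t$. With probability tending to one, these steps preserve $\mathcal D$. Indeed, a step cannot reach a constraint whose slack exceeds a small fixed constant, and it increases the slack of every other constraint. Hence $L_t\in\mathcal D'$ for all $t\le t_*$.

Let $\Delta_t=|\tilde L_t-L^*(\theta_t)|$. The Hessian bounds and the smoothness of $L^*$ give, for $t+1<t_*$,

$$\Delta_{t+1}\le(1-\beta)\Delta_t+o_P(\beta)+O(|\theta_{t+1}-\theta_t|).$$

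Sum this inequality and multiply by $\alpha/\beta$, which tends to zero. The result is

$$\alpha\sum_{t<t_*}|L_t-L^*(\theta_t)|\to0\quad\text{in probability}.\tag{14}$$

### A.4 Averaging

Let $\Pi_y$ be the transition operator of $V$ with $y$ frozen. It maps polynomials of degree at most two to themselves. By Lemma 1, its spectral radius on this space, modulo constants, is below one. So each observable $g$ has a polynomial $f_y$ of degree at most two, with coefficients smooth in $y$, such that

$$g(y,\cdot)-\bar g(y)=f_y-\Pi_yf_y.$$

For $t\le t_*$, the sum $\alpha\sum_{s<t}[g(y_s,V_s)-\bar g(y_s)]$ therefore equals

$$\alpha\big[f_{y_0}(V_0)-f_{y_{t-1}}(V_t)\big]+\alpha\sum_{1\le s<t}(f_{y_s}-f_{y_{s-1}})(V_s)+\alpha\sum_{s<t}\big[f_{y_s}(V_{s+1})-\Pi_{y_s}f_{y_s}(V_s)\big].$$

On the event of Section A.2, the first term is $O(\alpha^{1-\omega})$, and the second is $o(1)\cdot\alpha\sum_s(1+|V_s|^2)$. The third, stopped at $t_*$, is a martingale. Its bracketed increments are bounded in $L^\gamma$ by (13). Since $\gamma<2$, Burkholder's inequality bounds the $\gamma$-th moment of its maximum by $O(\alpha^{\gamma-1})$. So all three terms vanish uniformly in probability.

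By (14), we may then replace $\bar g(y_s)$ by $\bar g(\theta_s,L^*(\theta_s))$.

Apply this to the entries of $\nabla_\theta F$. The martingale $\alpha\sum_s(\nabla_\theta\hat F-\nabla_\theta F)$ vanishes by the same $L^\gamma$ bound. Writing $\mathcal X$ for the vector field in (5), we get

$$\theta_t=\theta_0+\alpha\sum_{s<t}\mathcal X(\theta_s)+o_P(1)\qquad\text{uniformly for }t\le t_*.$$

The field $\mathcal X$ is Lipschitz on $\Theta$, so Grönwall's inequality gives $\max_{t\le t_*}|\theta_t-\theta(\alpha t)|\to0$ in probability. Hence $y_{t_*}\in\Theta\times\mathcal D'$ with probability tending to one, which forces $t_*>T/\alpha$. The claim about observables follows by convergence of Riemann sums.

For the marginal likelihood, the stochastic gradient is $\nabla\ell$ with $\Omega$ in place of $S$. It is unbiased and bounded on compact sets, and the gradient flow of $\ell$ has precompact orbits (Appendix B.1). The same martingale and Grönwall argument applies directly. $\square$

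## Appendix B: Stationary points of the flow

We prove Theorem 2, using two standard facts.

- **Convergence** (Łojasiewicz; see [22]). A precompact orbit of an analytic gradient flow converges to one critical point.
- **Saddle avoidance** ([23], applied to the time-one map). For a smooth forward-complete flow, the set of points that converge to an equilibrium whose Jacobian has a positive eigenvalue has measure zero.

### B.1 The full family and the likelihood

By Lemma 2, every orbit converges to a critical point of $H$. By (6) and (7), such a point satisfies

$$C^{-1}SC^{-1}W=W\big(P^{-1}+\varphi(P)\big)/\sigma^2,\qquad\operatorname{tr}(C^{-1}S)=n.$$

Let $We=lu$ be a singular pair with $l>0$, and put $p=1+l^2/\sigma^2$. Applying the first equation to $e$ gives $Su=\sigma^2\Psi(p)u$.

So there is an index set $\mathcal I$, of size at most $k$, with the following properties. For $i\in\mathcal I$ we have $\lambda_i>\sigma^2$, and $C$ has eigenvalue $c_i=\sigma^2\pi(\lambda_i/\sigma^2)$ along $u_i$. Along every other $u_i$ it has eigenvalue $\sigma^2$. There are three cases.

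1. Some $i\in\mathcal I$ and $j\notin\mathcal I$ have $\lambda_j>\lambda_i$. Rotating $W$ by an angle $s$ in the plane of $u_i$ and $u_j$ leaves $P$ fixed. It changes $H$ by $\frac12(\lambda_j-\lambda_i)(1/c_i-1/\sigma^2)\sin^2s$, so the Hessian has a negative eigenvalue.
2. We have $|\mathcal I|<k$, and some $j\notin\mathcal I$ has $\lambda_j>\sigma^2$. Take a unit vector $e\in\ker W$. Since $\varphi(1)=0$, the second derivative of $H$ along $u_je^\top$ is $1/\sigma^2-\lambda_j/\sigma^4<0$.
3. Otherwise $\mathcal I=\{i\le k:\lambda_i>\sigma^2\}$. The trace equation becomes $G(\sigma^2)=n$, so $\sigma^2=\tau$ and $W=W^\star R$.

Saddle avoidance excludes the first two cases for almost every initialization. This proves (a).

For (c), the eigenvalues of $C$ stay in a compact subset of $(0,\infty)$ on each sublevel set of $\ell$. One of them is $\sigma^2$, because $k<n$. So the sublevel sets are compact. The argument above then applies with $\varphi=0$ and $\Psi(p)=p$, where it is the classification in [4].

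### B.2 Stability in the diagonal family

At $\theta^\star$ the matrix $P$ is diagonal, so $D=P^{-1}$ and the vector fields of the two families agree. Thus $\theta^\star$ is an equilibrium. Below, $p_j$ and $c_j$ are the eigenvalues of $P$ and $C$ at $\theta^\star$.

To first order around $\theta^\star$, the matrix $D-P^{-1}$ has zero diagonal and off-diagonal entries $P_{jl}/(p_jp_l)$. The matrix $Z$ is linear in $D$. By (4) and (5), the Jacobian of the diagonal flow at $\theta^\star$ is therefore $-\nabla^2(H+Q)$, where

$$Q(\theta)=\frac12\sum_{j<l}\frac{1+(p_j-1)(p_l-1)\kappa(p_j,p_l)}{p_jp_l}\,P_{jl}(\theta)^2.$$

The coefficients are positive, so $\nabla^2Q\succeq0$ at $\theta^\star$. It remains to show that $\nabla^2(H+Q)\succ0$.

Let $U=[u_1,\dots,u_n]$. The nonzero singular values of $W^\star$ are distinct. By the inverse function theorem, we have local coordinates

$$W=Ue^{\Gamma}\begin{pmatrix}\operatorname{diag}(l_1,\dots,l_r)&0\\0&X\end{pmatrix}e^{R},$$

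where $\Gamma$ and $R$ are skew-symmetric and vanish whenever both indices exceed $r$. The function $H$ does not depend on $R$. Its second-order expansion splits into three parts.

- The part in $\Gamma$ is $\frac12\sum_{i\le r,\,j>i}(\lambda_i-\lambda_j)(1/c_j-1/c_i)\Gamma_{ij}^2$, which is positive definite.
- The part in $X$ is $\frac12\sum_{i,j>r}(\tau-\lambda_i)X_{ij}^2/\tau^2$. It is absent if $r=k$, and is otherwise positive definite by hypothesis.
- For the remaining part, use $s=\log\sigma^2$ and $t_i=\log(1+l_i^2/\sigma^2)$. At $\Gamma=0$ and $X=0$,
$$2H=\sum_{i\le r}\Big(\lambda_ie^{-s-t_i}+t_i+\int_1^{e^{t_i}}\varphi\Big)+\sum_{i>r}\lambda_ie^{-s}+ns.$$
The exponential terms together have a positive definite Hessian. The integrals are convex in $t_i$ because $p\varphi(p)$ is increasing.

There are no cross terms. The matrix $X$ enters only through $XX^\top$, and the derivative in $\Gamma$ vanishes at $\Gamma=0$ for all values of the other coordinates.

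Hence $\nabla^2H\succeq0$, and its kernel consists of the $R$ directions. Along these directions $P_{jl}$ changes at rate $(p_j-p_l)R_{jl}$, and $p_j\ne p_l$ whenever $j\le r$ and $l>j$. So $\nabla^2Q$ is positive definite on that kernel. This proves (b). $\square$

## Appendix C: Global collapse in the diagonal family

We prove Theorem 3. Put $v=w_1$, and discard the null set on which $v(0)=0$. By Lemma 2 the orbit is precompact in $\mathcal K$, and $W=u_1v^\top+O(e^{-ct})$ for some $c>0$.

**The first row stays away from zero.** By (7), $v$ never vanishes and $\frac d{dt}\log|v|$ is bounded. For small $W$,

$$\dot\sigma=\frac{\operatorname{tr}S}{\sigma^3}-\frac n\sigma+O(|W|^2),\qquad\frac d{dt}\log|v|=\frac{\lambda_1-\sigma^2}{\sigma^4}+O(|W|^2).$$

We have $\operatorname{tr}S/n<\lambda_1$. So there are $\delta>0$ and $T_1$ such that $|v|$ is increasing whenever $|W|\le2\delta$ has held for the preceding $T_1$ units of time. At late times, $|v|\le\delta$ implies $|W|\le2\delta$. Each late excursion of $|v|$ below $\delta$ can therefore shrink it by only a bounded factor. Hence $\inf_t|v|>0$.

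**Its direction converges.** At $W=u_1v^\top$, the matrix $P$ has the eigenvalue $p=1+|v|^2/\sigma^2$ along $v$, and its other eigenvalues equal 1. By (4), $Z$ is a multiple of $vv^\top$. At such a point, (6) gives

$$\dot v_j=(\phi-b_j)v_j,\qquad b_j=\frac1{\sigma^2+v_j^2},\qquad\phi=\frac{\lambda_1}{\sigma^4p^2}-\frac{\operatorname{tr}Z}{\sigma^2}.\tag{15}$$

The actual orbit satisfies (15) up to an error $O(e^{-ct})$. For the shares $s_j=v_j^2/|v|^2$, this gives $\dot s_j=2s_j(\sum_ls_lb_l-b_j)+O(e^{-ct})$. Since $b_l-b_j=b_jb_l|v|^2(s_j-s_l)$,

$$\frac d{dt}\sum_js_j^2=2|v|^2\sum_{j,l}b_jb_l\,s_js_l(s_j-s_l)^2+O(e^{-ct}).$$

The sum $\sum_js_j^2$ is bounded, so $\sum_{j,l}s_js_l(s_j-s_l)^2$ is integrable in time. It is also Lipschitz in time, so it tends to zero. Its zeros on the simplex are the finitely many uniform distributions on subsets. Hence $v/|v|$ converges to a unit vector $\nu$ with $m\ge1$ entries equal to $\pm m^{-1/2}$ and all other entries zero.

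**The orbit converges.** Its limit set is a compact invariant subset of

$$\mathcal H_\nu=\{(l\,u_1\nu^\top,\sigma)\in\mathcal K:\ l>0\}.$$

Let $d(p)=1/(1+(p-1)/m)$. On $\mathcal H_\nu$ we have $D\nu=d(p)\nu$, so (4) gives

$$(D+Z)\nu=\frac{d(p)\Psi(p)}{p}\,\nu.$$

By (6), $\mathcal H_\nu$ is invariant. The flow on it is the gradient flow of

$$\tfrac12\operatorname{tr}(C^{-1}S)+n\log\sigma+\tfrac12\int_1^p\frac{d(x)\Psi(x)}{x}\,dx.$$

By (6) and (7), an equilibrium in $\mathcal H_\nu$ satisfies

$$\frac{\lambda_1}{\sigma^2p}=d(p)\Psi(p),\qquad d(p)\Psi(p)\Big[1+p\,\frac{\operatorname{tr}S-\lambda_1}{\lambda_1}\Big]=n.\tag{16}$$

Both $p\,d(p)$ and $\Psi(p)/p$ are nondecreasing, so the left side of the second equation is strictly increasing in $p$. Thus $\mathcal H_\nu$ contains at most one equilibrium.

On a compact invariant set of a gradient flow, the potential attains its maximum and its minimum at equilibria. So the potential is constant on the limit set, and the limit set is that single equilibrium.

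**Ties are unstable.** Suppose $m\ge2$, and take $j\ne l$ in the support of $\nu$. The set $\{W=u_1v^\top\}$ is invariant by (7). Within it, perturb $v$ along $\operatorname{sgn}(v_j)e_j-\operatorname{sgn}(v_l)e_l$. Both $\phi$ and $\dot\sigma$ are symmetric functions of $v_1^2,\dots,v_k^2$, so they do not change to first order. By (15), this direction is an eigenvector of the Jacobian with eigenvalue $2v_j^2b_j^2>0$. By saddle avoidance, $m=1$ for almost every $\theta_0$.

**Conclusion.** For $m=1$, (16) says that $\lambda_1/\sigma^2=\Psi(p)$ and $\operatorname{tr}(C^{-1}S)=n$. Lemma 2 gives $\sigma^2\ge\operatorname{tr}S/(nK^2)>\lambda_2$. Hence $G(\sigma^2)=n$ and $r=1$, and the limit is a signed column permutation of $\theta^\star$. Let $j_0$ be its nonzero column.

For $j\ne j_0$, the function $\overline{\mathrm{KL}}_j(\theta,L^*(\theta))$ is continuous and vanishes at the limit. By Theorem 2(c), the likelihood flow converges to a pPCA optimum outside a further null set. Choose $T_0$ so that, from time $T_0$ on, both flows are within $\zeta/2$ of their limits and $\overline{\mathrm{KL}}_j\le\zeta/2$ along (5) for all $j\ne j_0$. Theorem 1, applied with $g=\mathrm{KL}_j$, gives both statements. $\square$
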